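# Maximal Information Loss in Polynomial Input-Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real polynomial of degree $n$ destroys at most $\ln n$ nats of information about its input. This work determines, up to a term vanishing as $n\to\infty$, how much it can actually destroy for two classes of fixed input densities.

If the density is positive almost everywhere on an interval $[a,b]$ and zero elsewhere, the gap to $\ln n$ tends to the relative entropy from the input to the arcsine law. For finitely many intervals, the limit is given by a variational formula whose minimizer need not be the equilibrium measure. For positive densities on the real line with finite entropy, a finite moment of some positive order, and a monotonicity condition on the tails, the gap diverges and is given explicitly. For a Gaussian input, the maximal loss is $\ln n-\frac12\ln\ln\ln n+\frac12\ln(e/\pi)+o(1)$.

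The same method gives the smallest probability of correct reconstruction for inputs on one interval and for generalized Gaussian inputs. In the Gaussian case it is asymptotic to $\sqrt{\pi\ln n}/n$.

## I. Introduction

A static nonlinearity is most often modeled by a polynomial, and the degree is the usual measure of its complexity. In terms of spectra, the meaning of the degree is well understood: it limits the harmonics and intermodulation products that the system can generate. One may ask what the degree limits in terms of information.

Geiger and Kubin [1] measure the information lost in a system $Y=g(X)$ by the conditional entropy $H(X|Y)$. They bound it by the logarithm of the number of bijective pieces of $g$, illustrate the bound with a cubic driven by a Gaussian input, and motivate this example by the Weierstrass approximation theorem. For a polynomial of degree $n$ their bound reads $\ln n$. Among all systems with $n$ monotone pieces, this value is attained for every input density, by folding the cumulative distribution function [2].

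A polynomial, however, cannot place and shape its pieces independently. If its oscillations are crowded where the input is likely, their amplitudes must differ, and then the size of the output reveals the location of the input. This suggests the question studied here: *for a given input, how much information can a polynomial of degree $n$ destroy?*

We answer it asymptotically for densities which are positive on finitely many bounded intervals, and for positive densities on the real line under conditions on entropy, moments, and tails. For every Gaussian input, the effective number $e^{H(X|Y)}$ of confusable input values has the maximum
$$
(1+o(1))\,n\sqrt{\frac{e}{\pi\ln\ln n}} .
$$

### A. Related Work

The closest results are the bound $\ln n$ and its equality conditions in [1, Prop. 9] and [2, Thm. 4]; see also the journal version [3]. We know of no earlier optimization of the loss over polynomials, nor of a better bound depending only on the degree and the input. In dynamics, $H(X|Y)$ is Ruelle's folding entropy [4]. The equilibrium measure of a polynomial Julia set is known to weight all preimages equally [5]. There the map is fixed and the measure is chosen, whereas here the roles are reversed.

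Theorems of Erdős–Turán type [6], [7] deduce the distribution of the zeros of a polynomial from a bound on its norm. No such bound is available here, because the loss is unchanged by scaling and shifting the output. Our substitute, Proposition 2, uses only the information that values are taken repeatedly.

Several tools are classical. Exponential representations and reflectionless measures come from spectral theory [8], [9]. The filling of valleys in Appendix A resembles F. Riesz's rising sun construction and was suggested by the comb mappings of Marchenko and Ostrovskii, surveyed in [10]. Placing zeros at the quantiles of a measure, as in Appendix C, is standard in weighted approximation [11].

### B. Outline and Contributions

Section II defines the problem and relates repeated values of a polynomial to the location of its preimages. Section III treats inputs on finitely many intervals, with Proposition 3 as the main result. Section IV treats inputs on the real line, with Proposition 5 as the main result. Both sections end with the reconstruction problem. Section V compares examples, and Section VI lists open issues. Longer proofs are in the appendices.

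## II. Definition and Elementary Properties of the Maximal Information Loss

### A. Notation

The input $X$ is a real random variable with distribution $P_X$ and density $f$. We write $H$, $h$, $H_2$, and $D$ for entropy, differential entropy, binary entropy, and relative entropy, all in nats. The quantized input is $\hat X_k=2^{-k}\lfloor 2^kX\rfloor$. The Lebesgue measure of $A$ is $|A|$, and $\|\cdot\|_A$ is the supremum norm on $A$.

The set of nonconstant real polynomials of degree at most $n$ is $\mathcal G_n$. The Chebyshev polynomials are given by $T_n(\cos\phi)=\cos n\phi$. The arcsine law $\omega_{a,b}$ has density $1/(\pi\sqrt{(x-a)(b-x)})$ on $(a,b)$.

Points of the upper half-plane $\mathbb H$ are written $z=x+i\eta$, and $\mathsf P$ denotes the Poisson integral. We use the exponential representation (see, e.g., [9]). If $\Psi$ is analytic with positive real part in $\mathbb H$, then $\arg\Psi=\frac\pi2\mathsf Ps$ for a function $s:\mathbb R\to[-1,1]$, and
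$$
\ln\Psi(z)=\ln|\Psi(i)|+\frac12\int s(t)\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt. \tag{1}
$$
We call $s$ the *phase* of $\Psi$. If it vanishes a.e. on an open interval, then $\Psi$ continues analytically across that interval and is real there.

Let $q\ne0$ be a real polynomial of degree at most $n$ with leading coefficient $\lambda$. List its zeros as $z_k$, after replacing each zero in $\mathbb H$ by its conjugate, and put
$$
u_q(z)=\frac1n\ln|\lambda|+\frac1n\sum_k\ln|z-z_k|,\qquad
F_q(z)=\frac1n\sum_k\frac1{z-z_k}=\int\frac{d\nu_q(t)}{z-t}.
$$
The measure $\nu_q$ on $\mathbb R$ has an atom of mass $1/n$ for each real zero and a Cauchy density of mass $1/n$ for each other zero. Its total mass is at most one. On $\mathbb R$ we have $u_q=\frac1n\ln|q|$. In $\mathbb H$, the function $u_q$ is the Poisson integral of these values, increases with $\eta$, and satisfies $iF_q=\partial_\eta u_q+i\partial_xu_q$.

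### B. Maximal Information Loss

Following [1], the information loss of $g$ is $L(g)=L(X\to g(X))=H(X|g(X))$. Let $P_s(g)$ be the probability that the maximum a-posteriori reconstructor recovers $X$ exactly. Equivalently, $P_s(g)$ is the largest probability of a Borel set on which $g$ is injective.

**Definition 1 (Maximal Loss and Minimal Success Probability).**
$$
L_n^*=\sup_{g\in\mathcal G_n}L(g),\qquad P_n^*=\inf_{g\in\mathcal G_n}P_s(g).
$$

Both quantities are invariant under invertible affine transformations of $X$. Put
$$
N_g(A)=\max_y\operatorname{card}(g^{-1}[y]\cap A).
$$
Sorting the points of a Borel set $A$ by their rank within $g^{-1}[y]\cap A$ splits $A$ into $N_g(A)$ sets of injectivity. Hence
$$
P_X(A)\le N_g(A)\,P_s(g). \tag{2}
$$

A first benchmark is provided by

**Proposition 1 (Chebyshev Systems).** *Let $X\in[a,b]$ a.s., and let $g$ be $T_n$ transferred affinely to $[a,b]$. Then $L(g)\ge\ln n-D(P_X\|\omega_{a,b})$. Every Borel set on which $g$ is injective has $\omega_{a,b}$-measure at most $1/n$.*

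*Proof.* Under $\omega_{a,b}$, the input given the output is uniform on $n$ points. This proves the second claim. By the chain rule, $D(P_X\|\omega_{a,b})$ equals $\ln n-L(g)$ plus the relative entropy between the two output distributions, which is nonnegative. ∎

### C. Hidden and Exposed Points

Put $\delta_n=2^{-\lceil\sqrt{\ln n}\rceil}$, and call the intervals $[k\delta_n,(k+1)\delta_n)$, $k\in\mathbb Z$, *bins*. This width decays faster than every power of $1/\ln n$ and more slowly than every power of $1/n$.

**Definition 2 (Hidden and Exposed Points).** Let $g\in\mathcal G_n$. A point $x$ is *hidden* if its bin contains points $x'<x<x''$ with $g(x')=g(x)=g(x'')$. Otherwise it is *exposed*. We write $S_g$ for the set of hidden points and $R_g$ for its complement.

A system which loses much information must hide most of its input.

**Lemma 1.** *For $g\in\mathcal G_n$ and every bin $I$, we have $P_X(R_g\cap I)\le2P_s(g)$. If $n>2/\delta_n$, then*
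$$
P_X(R_g)\le\frac{\ln n-L(g)+H(\hat X_0)+\ln2}{\ln n-\ln(2/\delta_n)} .
$$

*Proof.* Only the first and last points of a preimage within a bin are exposed, so (2) gives the first claim. For the second, reveal $\hat X_0$ and whether $X$ is exposed. This yields
$$
L(g)\le H(\hat X_0)+\ln2+P_X(S_g)\ln n+P_X(R_g)\ln(2/\delta_n),
$$
which rearranges to the claim. ∎

Hiding points, in turn, constrains every preimage of the polynomial. All converse results below rest on

**Proposition 2 (Hidden Points Constrain Preimages).** *Let $g\in\mathcal G_n$, $y\in\mathbb R$, and $q=g-y$. There is an analytic function $\Psi$ with positive real part in $\mathbb H$ whose phase vanishes a.e. on $S_g$, and which satisfies*
$$
|\Psi(z)-iF_q(z)|\le2\sqrt{\delta_n/\eta^3}, \tag{3}
$$
$$
|\Psi(i)|\le\exp\Big(-\int_{S_g}\frac{|t|\,dt}{2(1+t^2)}\Big). \tag{4}
$$

*Proof.* See Appendix A. ∎

Since $\operatorname{Re}\,iF_q(i)=\int(1+t^2)^{-1}d\nu_q(t)$, these inequalities say that hiding a distant region thins out all preimages near the origin.

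## III. Maximal Information Loss for Inputs on Finitely Many Intervals

Throughout this section, $\mathcal X=\bigcup_{j=1}^K\mathcal X_j$ with $\mathcal X_j=[a_j,b_j]$ and $a_1<b_1<\dots<a_K<b_K$. We assume that $f>0$ a.e. on $\mathcal X$ and $f=0$ elsewhere. No smoothness is required.

### A. A Variational Formula

**Definition 3 (Reflectionless Measures).** Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathcal X$ whose potential $U_\mu(x)=\int\ln|x-t|\,d\mu(t)$ is a.e. constant on each $\mathcal X_j$.

The constants may differ between intervals, so $U_\mu(X)$ takes at most $K$ values almost surely. The convex set $\mathcal M$ consists of the measures with densities
$$
\frac{\prod_{j=1}^{K-1}|x-c_j|}{\pi\sqrt{\prod_{j=1}^K|x-a_j||x-b_j|}},\qquad x\in\mathcal X,\quad c_j\in[b_j,a_{j+1}]. \tag{5}
$$

We recall the standard argument (cf. [8], [9]). Let $F(z)=\int(z-t)^{-1}d\mu(t)$. By reflection, the phase of $iF$ vanishes a.e. on $\mathcal X$. Off $\mathcal X$ it is the sign of $F$, and $F$ is negative to the left of $\mathcal X$, positive to the right, and decreasing in each gap. With $F(z)\sim1/z$, formula (1) gives
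$$
F(z)=\frac{\prod_j(z-c_j)}{\sqrt{\prod_j(z-a_j)(z-b_j)}}.
$$
Conversely, each such $F$ is the transform of the probability measure (5) and is purely imaginary on the interior of $\mathcal X$.

The equilibrium measure $\omega$ of $\mathcal X$ is the only element of $\mathcal M$ whose potential is constant on all of $\mathcal X$. Its points $c_j$ lie in the open gaps, since $F$ integrates to zero over each gap.

**Lemma 2.** *Let $g_n\in\mathcal G_n$ satisfy $P_X(R_{g_n})\to0$ along a sequence of degrees $n\to\infty$. Then there is $\mu\in\mathcal M$ such that, along a subsequence,*

1. *$\limsup N_{g_n}(I)/n\le\mu(I)$ for every interval $I\subseteq\mathcal X$;*
2. *$H(U_\mu(X)\,|\,g_n(X))\to0$.*

*Proof.* See Appendix B. ∎

Thus a polynomial that hides its input can arrange its preimages only as some $\mu\in\mathcal M$ permits, and it then discloses the value of $U_\mu(X)$. Asymptotically these are the only two costs.

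**Proposition 3 (Maximal Loss on Finitely Many Intervals).** *For an input as above,*
$$
\lim_{n\to\infty}(\ln n-L_n^*)=\inf_{\mu\in\mathcal M}\big\{D(P_X\|\mu)+H(U_\mu(X))\big\}, \tag{6}
$$
*where both sides may be infinite.*

*Proof.* Suppose that $\ln n-L(g_n)\to\Delta<\infty$ along some sequence of degrees. Lemma 1 gives $P_X(R_{g_n})\to0$. Take $\mu$ and a subsequence from Lemma 2.

Fix a partition of $\mathcal X$ into finitely many nondegenerate intervals, and let $Q$ be the interval containing $X$. Since $U_\mu(X)$ is a.s. a function of $Q$,
$$
\begin{aligned}
L(g_n)&\le H(U_\mu(X)|g_n(X))+H(Q|U_\mu(X))+\sum_IP_X(I)\ln N_{g_n}(I)\\
&\le\ln n-H(U_\mu(X))-\sum_IP_X(I)\ln\frac{P_X(I)}{\mu(I)}+o(1).
\end{aligned}
$$
The supremum of the last sum over all such partitions is $D(P_X\|\mu)$ [12]. Hence $\Delta$ is at least the right-hand side of (6). Appendix C constructs polynomials proving the reverse inequality. ∎

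**Corollary 1.** *For $\mathcal X=[a,b]$, we have $\ln n-L_n^*\to D(P_X\|\omega_{a,b})$. If this limit is finite, Chebyshev polynomials attain $L_n^*$ up to $o(1)$. For any $K$, we have $\ln n-L_n^*\to0$ if and only if $P_X$ is the equilibrium measure of $\mathcal X$.*

*Proof.* For $K=1$ we have $\mathcal M=\{\omega_{a,b}\}$, and Proposition 1 applies. In general, $H(U_\mu(X))$ takes finitely many values as $\mu$ varies and vanishes only for $\mu=\omega$. ∎

*Example 1 (Two Intervals).* Let $X$ be uniform on $[1,b]$ with probability $\theta\in(0,1)$, and uniform on $[-b,-1]$ otherwise. The measure (5) has density $1-c/x$ with respect to $\omega$. Therefore (6) equals
$$
D(P_X\|\omega)-\max\Big\{0,\ \max_{|c|\le1}\mathrm E\ln(1-c/X)-H_2(\theta)\Big\}.
$$
As $b\downarrow1$, the subtracted term tends to $\max\{0,\ln2-2H_2(\theta)\}$. So for narrow intervals the equilibrium measure is not optimal when the sign of $X$ carries less than half a bit. It is then better to disclose the sign and move oscillations to the likelier interval.

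### B. Reconstruction

**Proposition 4 (Minimal Success Probability on an Interval).** *If $\mathcal X=[a,b]$, then*
$$
\lim_{n\to\infty}nP_n^*=\operatorname*{ess\,sup}_{a<x<b}\ \pi f(x)\sqrt{(x-a)(b-x)} .
$$

*Proof.* The right-hand side is $\|dP_X/d\omega_{a,b}\|_\infty$, and it bounds $nP_n^*$ from above by Proposition 1.

Conversely, suppose that $nP_s(g_n)$ has a finite limit along a sequence of degrees. Lemma 1 gives $P_X(R_{g_n})=O(1/(n\delta_n))\to0$. By Lemma 2 and (2), the limit is at least $P_X(I)/\omega_{a,b}(I)$ for every nondegenerate interval $I\subseteq[a,b]$. Lebesgue's differentiation theorem completes the proof. ∎

*Example 2 (Uniform Input).* Here $L_n^*=\ln n-\ln(\pi/e)+o(1)$ and $P_n^*\sim\pi/(2n)$. In particular, every polynomial of degree $n$ is injective on a subset of $[-1,1]$ of length $(\pi-o(1))/n$, and $\pi$ is best possible. Counting monotone pieces gives only $2/n$.

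## IV. Maximal Information Loss for Inputs on the Real Line

### A. The Cost of the Tails

A polynomial is eventually monotone, so it must expose the tails of an unbounded input. The next lemma quantifies the cost of hiding more of them.

**Lemma 3.** *Let $g_n\in\mathcal G_n$ satisfy $|R_{g_n}\cap[-t,t]|\to0$ for every $t>0$, and put*
$$
\kappa_n=\max\Big\{\exp\Big(-\int_{S_{g_n}}\frac{|t|\,dt}{2(1+t^2)}\Big),\ \delta_n^{1/4}\Big\}.
$$
*Then every bounded interval $I$ satisfies*
$$
\frac{N_{g_n}(I)}{n\kappa_n}\le3\sup_{t\in I}(1+t^2),\qquad
\limsup_{n\to\infty}\frac{N_{g_n}(I)}{n\kappa_n}\le\frac{|I|}\pi .
$$

*Proof.* Choose $y_n$ attaining $N_{g_n}(I)$ and put $q_n=g_n-y_n$, so that $N_{g_n}(I)\le n\nu_{q_n}(I)$. Take $\Psi_n$ from Proposition 2. By (3) and (4),
$$
\int(1+t^2)^{-1}d\nu_{q_n}\le\kappa_n+2\sqrt{\delta_n}\le3\kappa_n,
$$
which gives the first bound.

The functions $\Psi_n/\kappa_n$ have positive real part and modulus at most one at $i$, so they are locally bounded. Their phases vanish a.e. off $R_{g_n}$, so their arguments tend to zero in $\mathbb H$. Every subsequential limit is therefore a constant $c\in[0,1]$.

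By (3) and $\sqrt{\delta_n}/\kappa_n\to0$, the functions $iF_{q_n}/\kappa_n$ have the same limit. Their real parts are $\pi$ times the Poisson integrals of $\nu_{q_n}/\kappa_n$. By uniqueness of the Poisson representation, these measures converge vaguely to $(c/\pi)\,dt$ along the subsequence. This gives the second bound. ∎

Exposing an interval $dt$ thus costs about $f(t)\ln n\,dt$ nats, while hiding it costs about $|t|\,dt/(2(1+t^2))$. Choosing the cheaper option everywhere leads to

**Proposition 5 (Maximal Loss on the Real Line).** *Let $f>0$ a.e. on $\mathbb R$, let $h(X)$ be finite, and let $\mathrm E|X|^\alpha<\infty$ for some $\alpha>0$. Put*
$$
\Gamma_n=\int_{\mathbb R}\min\Big\{f(t)\ln n,\ \frac{|t|}{2(1+t^2)}\Big\}dt .
$$
*Then*
$$
L_n^*\le\ln n+h(X)-\ln\pi-\Gamma_n+o(1). \tag{7}
$$
*Suppose in addition that $tf(t)$ and $tf(-t)$ are nonincreasing for $t\ge t_0$, for some $t_0>0$. Then equality holds in (7), and it is attained by Chebyshev polynomials on suitable intervals.*

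*Proof.* Write $\ell=\ln n$. Splitting the integral at $|t|=\ell^{1/\alpha}$ shows that $\Gamma_n=O(\ln\ell)$.

*Upper bound.* It suffices to consider sequences with $L(g_n)\ge\ell+h(X)-\ln\pi-\Gamma_n$. The moment condition implies $H(\hat X_0)<\infty$, so Lemma 1 gives
$$
p_n:=P_X(R_{g_n})=O(\ln\ell/\ell),\qquad p_n\ln(1/\delta_n)\to0. \tag{8}
$$
Since $f>0$ a.e., Lemma 3 applies.

Fix $k\ge0$. Let $I_X$ be the quantization interval of length $2^{-k}$ containing $X$, and let $B_n$ be the indicator that $X$ is hidden. Revealing $\hat X_k$ and $B_n$ gives
$$
L(g_n)\le H(\hat X_k)+H_2(p_n)+p_n\ln\frac2{\delta_n}+(1-p_n)\ln(n\kappa_n)+\mathrm E\Big[B_n\ln\frac{N_{g_n}(I_X)}{n\kappa_n}\Big].
$$
In the last term, replace the ratio by its maximum with $2^{-k}/\pi$. The resulting upper bound tends to $\ln(2^{-k}/\pi)$ by Lemma 3 and dominated convergence. With (8) we obtain
$$
L(g_n)\le\ell+\big(H(\hat X_k)-k\ln2\big)-\ln\pi-(\ell p_n-\ln\kappa_n)+o(1).
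$$
The hidden and exposed sets are complementary, so for large $n$
$$
\ell p_n-\ln\kappa_n\ge\min\{\Gamma_n,\tfrac14\ln(1/\delta_n)\}=\Gamma_n .
$$
Finally, $H(\hat X_k)-k\ln2\to h(X)$ as $k\to\infty$, because $H(\hat X_0)$ is finite [13]. This proves (7).

*Lower bound.* For large $n$ put
$$
a=\sup\{t\ge t_0:2\ell tf(-t)\ge1\},\qquad b=\sup\{t\ge t_0:2\ell tf(t)\ge1\}.
$$
Both numbers are finite and tend to infinity. Let $\theta=P_X([-a,b])$.

The contribution of $|t|\le t_0$ to $\Gamma_n$ tends to $\frac12\ln(1+t_0^2)$. On $|t|>t_0$, replace $|t|/(2(1+t^2))$ by $1/(2|t|)$. This increases the integral by at most $\frac12\ln(1+t_0^{-2})$ and turns it into $\frac12\ln(ab/t_0^2)+\ell(1-\theta)$. Hence
$$
\Gamma_n\ge\tfrac12\ln(ab)+\ell(1-\theta)-o(1). \tag{9}
$$

Let $g$ be $T_n$ transferred to $[-a,b]$. The density of $\omega_{-a,b}$ on this interval is at least $(\pi\sqrt{ab})^{-1}(1+|x|/\min\{a,b\})^{-1/2}$. Conditioning on whether $X\in[-a,b]$ and using Proposition 1, we get
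$$
\begin{aligned}
L(g)&\ge\theta\big(\ell-D(P_{X|X\in[-a,b]}\|\omega_{-a,b})\big)\\
&\ge\ell+h(X)-\ln\pi-\tfrac12\ln(ab)-\ell(1-\theta)-o(1),
\end{aligned} \tag{10}
$$
by dominated convergence. Together with (9), this matches (7). ∎

Comparing (7) and (10) shows that (9) is an equality up to $o(1)$, which makes $\Gamma_n$ easy to evaluate.

*Example 3 (Gaussian Input).* For a standard Gaussian input, $a=b$ solves $2\ell bf(b)=1$. Thus $b^2\sim2\ln\ell$ and $\ell(1-\theta)\le2\ell f(b)/b=b^{-2}\to0$. With $h(X)=\frac12\ln(2\pi e)$,
$$
L_n^*=\ln n-\tfrac12\ln\ln\ln n+\tfrac12\ln\frac e\pi+o(1).
$$

*Example 4 (Laplace and Cauchy Inputs).* For $f(x)=\frac12e^{-|x|}$ we have $b\sim\ln\ell$, $\ell(1-\theta)\to0$, and $h(X)=\ln(2e)$. For the standard Cauchy density we have $b\sim2\ell/\pi$, $\ell(1-\theta)\to1$, and $h(X)=\ln(4\pi)$. The resulting losses are listed in Table I.

### B. Reconstruction

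**Proposition 6 (Generalized Gaussian Inputs).** *If $f(x)=f(0)e^{-|x|^\beta}$ with $\beta>0$, then*
$$
P_n^*\sim\pi f(0)\,\frac{(\ln n)^{1/\beta}}n .
$$

*Proof.* Take $b=(\ln n)^{1/\beta}$ and $g(x)=T_n(x/b)$. On $[-b,b]$ we have $dP_X/d\omega_{-b,b}\le\pi bf(0)$. By Proposition 1,
$$
P_s(g)\le\pi bf(0)/n+\Pr(|X|>b),
$$
and the last term is $O(b^{1-\beta}/n)=o(b/n)$.

Conversely, let $P_s(g_n)=O((\ln n)^{1/\beta}/n)$. Fix $0<\varepsilon<1$ and put $b=((1-\varepsilon)\ln n)^{1/\beta}$. On $[-b,b]$ we have $f\ge f(0)n^{\varepsilon-1}$, so Lemma 1 gives
$$
|R_{g_n}\cap[-b,b]|=O\big(b\,\delta_n^{-1}n^{1-\varepsilon}P_s(g_n)\big)\to0 .
$$
Lemma 3 therefore applies, with $\kappa_n\le(1+o(1))/b$. For each fixed bounded nondegenerate interval $I$, inequality (2) yields
$$
nP_s(g_n)\ge(1-o(1))\,\pi b\,P_X(I)/|I| .
$$
After $n\to\infty$, shrink $I$ to the origin and let $\varepsilon\downarrow0$. ∎

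## V. Implications for System Models

**Table I.** Asymptotic limits of polynomial systems of degree at most $n$.

| Input | $\ln n-L_n^*$, up to $o(1)$ | $nP_n^*$, up to a factor $1+o(1)$ |
|---|---|---|
| Arcsine | $0$ | $1$ |
| Uniform | $\ln(\pi/e)$ | $\pi/2$ |
| Gaussian | $\frac12\ln\ln\ln n+\frac12\ln(\pi/e)$ | $\sqrt{\pi\ln n}$ |
| Laplace | $\ln\ln\ln n+\ln\frac{\pi}{2e}$ | $\frac\pi2\ln n$ |
| Cauchy | $\ln\ln n+\ln\frac e{2\pi}$ | not determined here |

The two criteria lead to different designs. For a standard Gaussian input, the Chebyshev system of Proposition 5 oscillates out to about $\sqrt{2\ln\ln n}$. The one of Proposition 6 oscillates out to $\sqrt{2\ln n}$.

The gaps in Table I also separate polynomial from rational models. For a standard Cauchy input, $\arctan X$ is uniform modulo $\pi$. The rational function $\tan(n\arctan x)$ of degree $n$ therefore loses exactly $\ln n$, whereas every polynomial of that degree falls short by at least $\ln\ln n-O(1)$.

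Finally, causal memory does not increase the maximal loss for independent samples.

**Corollary 2 (Volterra Systems).** *Let $X_1,\dots,X_m$ be independent copies of $X$. Let $Y_k=g_k(X_1,\dots,X_k)$, where $g_k$ is a real polynomial whose degree in its last argument is between $1$ and $n$. The supremum of $H(X_1,\dots,X_m|Y_1,\dots,Y_m)$ over these systems is $mL_n^*$.*

*Proof.* By the chain rule, the loss is at most $\sum_kH(X_k|X_1,\dots,X_{k-1},Y_k)$. Given the past, $g_k$ a.s. belongs to $\mathcal G_n$, so each term is at most $L_n^*$. Memoryless systems approach this bound. ∎

## VI. Open Issues and Outlook

The results are asymptotic. They give neither rates for the error terms nor the maximizers at a fixed degree. We have not treated inputs on a half-line, and we do not know how far the tail condition for equality in (7) can be relaxed. The minimal success probability remains open for several intervals and for power-law tails.

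For general polynomial maps of $\mathbb R^m$, Bézout's theorem replaces the count of monotone pieces. It would be interesting to know whether pluripotential theory supplies a counterpart of (6).

## VII. Conclusion

For the inputs considered here, the bound $\ln n$ on the information loss of a polynomial is asymptotically attainable only when the input has the equilibrium distribution of a bounded support. On finitely many intervals, the gap is the smallest sum of a relative entropy and the entropy of a potential. On the real line, under the tail condition of Proposition 5, it is set by a pointwise choice between hiding and exposing the input. Both converses follow from one constraint that repeated values impose on the preimages of a polynomial.

## Appendix A: Proof of Proposition 2

Write $u=u_q$ and $\delta=\delta_n$.

*Filling the valleys.* On the closure $[\alpha,\beta]$ of each bin, define
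$$
m(x)=\min\Big\{\max_{[\alpha,x]}u,\ \max_{[x,\beta]}u\Big\}.
$$
Then $m\ge u$, with equality at the ends of the bins, and $e^m$ is continuous. On the open set $\{m>u\}$ both maxima are locally constant. So on each component $J$ of this set, $m$ equals a finite constant $\lambda_J$, and $u=\lambda_J$ at both ends of $J$. There are finitely many components, because each contains a local minimum of $|q|$.

Let $x$ be hidden, with witnesses $x'<x<x''$. Suppose that $g(x)$ is neither a critical value of $g$ nor equal to $g(\alpha)$. Then both witnesses are interior to the bin, and $|q|$ exceeds $|q(x)|$ at points arbitrarily near each of them. Hence $m(x)>u(x)$. So the intervals $J$ cover $S_g$ up to a null set.

Put $V=\mathsf Pm=u+\mathsf P(m-u)$ and $\Psi=\partial_\eta V+i\partial_xV$. The function $\Psi$ is analytic in $\mathbb H$.

*Approximation.* Since $m(x)\le\max_{|t-x|\le\delta}u(t)$,
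$$
0\le m(x)-u(x)\le\frac1n\sum_k\ln\Big(1+\frac\delta{|x-\operatorname{Re}z_k|}\Big).
$$
Moreover,
$$
\int_{\mathbb R}\ln^2(1+\delta/|x|)\,dx=2\pi^2\delta/3 . \tag{11}
$$
Thus $\|m-u\|_{L^2}\le\pi\sqrt{2\delta/3}$. Differentiating the Poisson integral and applying the Cauchy–Schwarz inequality gives
$$
|\Psi(z)-iF_q(z)|\le\frac1\pi\int\frac{m(t)-u(t)}{|t-z|^2}dt\le\sqrt{\frac{2\delta}3}\sqrt{\frac\pi{2\eta^3}} .
$$
This proves (3). It also shows that
$$
\lim_{\eta\to\infty}\eta\Psi(i\eta)=\frac{\deg q}n\in(0,1]. \tag{12}
$$

*Positivity.* Define $w$ in $\mathbb H$ by $w=\max\{u,\lambda_J\}$ on the vertical half-strip over each $J$, and $w=u$ elsewhere. Since $u$ increases with $\eta$, we have $u\ge\lambda_J$ on the sides of that half-strip. Thus $w$ is continuous.

It is also subharmonic. Inside the half-strips it is a maximum of harmonic functions. At every other point it equals $u$, and $w\ge u$ everywhere, which gives the sub-mean inequality.

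The subharmonic function $w-u$ vanishes outside a bounded set. Monotonicity of $u$ in $\eta$ gives $(w-u)(x+i\varepsilon)\le(m-u)(x)$. By the maximum principle on $\{\eta>\varepsilon\}$,
$$
(w-u)(z+i\varepsilon)\le\mathsf P(m-u)(z).
$$
Letting $\varepsilon\downarrow0$ gives $w\le V$. Consequently $V(x+it)\ge w(x+it)\ge m(x)$ for all $t>0$. Taking Poisson integrals in $x$ yields $V(z+it)\ge V(z)$. Hence $\operatorname{Re}\Psi=\partial_\eta V\ge0$. The inequality is strict by (12) and the minimum principle.

*The phase.* Since $m$ is constant on $J$, the function $V$ continues harmonically across $J$. There $\partial_xV=0$ and $\partial_\eta V\ge0$, so $\Psi$ is positive on $J$ except at isolated points. Its phase $s$ therefore vanishes a.e. on $S_g$.

*The value at $i$.* For $\eta>1$, put $k_\eta(t)=\frac t{1+t^2}-\frac t{\eta^2+t^2}$. Then $\frac12\int|k_\eta|=\ln\eta$, and (1) gives
$$
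\ln|\Psi(i)|-\ln|\Psi(i\eta)|=\frac12\int sk_\eta\le\ln\eta-\frac12\int_{S_g}|k_\eta| .
$$
Let $\eta\to\infty$. Monotone convergence and (12) give (4). ∎

## Appendix B: Proof of Lemma 2

Since $f>0$ a.e. on $\mathcal X$, the hypothesis gives $|R_{g_n}\cap\mathcal X|\to0$. In this appendix, $J$ and $J'$ denote compact nondegenerate intervals.

*Step 1: Compactness.* Let $q_n\ne0$ be real polynomials of degree at most $n$. Along a subsequence, $\nu_{q_n}$ converges vaguely to a measure $\nu$ of mass at most one. Put
$$
v_n(z)=u_{q_n}(z)-u_{q_n}(i)=\int\ln\frac{|z-t|}{|i-t|}\,d\nu_{q_n}(t),
$$
and define $v$ on $\mathbb H\cup\mathbb R$ by the same integral with $\nu$.

The kernel vanishes at infinity, so $v_n\to v$ locally uniformly in $\mathbb H$. Likewise, $F_{q_n}\to F$, where $F(z)=\int(z-t)^{-1}d\nu(t)$. On $\mathbb R$, the function $v$ is the decreasing limit of $v(\cdot+i\eta)$ as $\eta\downarrow0$, and is therefore upper semicontinuous.

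By (11), $v_n(\cdot+i\eta)-v_n$ and $v(\cdot+i\eta)-v$ have $L^2(\mathbb R)$ norms $O(\sqrt\eta)$, uniformly in $n$. Hence $v_n\to v$ in $L^2_{\rm loc}(\mathbb R)$. Furthermore,
$$
\operatorname*{ess\,sup}_Jv\le\liminf\max_Jv_n\le\limsup\max_Jv_n\le\max_Jv. \tag{13}
$$
The first inequality follows from the $L^2$ convergence. The last follows from $v_n\le v_n(\cdot+i\eta)$ by letting $n\to\infty$ and then $\eta\downarrow0$.

*Step 2: The size of $g_n'$ on each interval.* Let $J,J'$ lie in the interior of the same $\mathcal X_j$. Apply Step 1 to $q_n=g_n-g_n(\min J)$.

By Proposition 2 and $|R_{g_n}\cap\mathcal X|\to0$, either $F\equiv0$ or $|\arg iF|\le\frac\pi2\mathsf P\mathbf 1_{\mathbb R\setminus\mathcal X}$. In both cases $F$ continues analytically across the interior of $\mathcal X_j$, with $\partial_xv=\operatorname{Re}F=0$ there. So $v$ is constant on that interior.

This holds for every subsequential limit, so (13) gives $\|q_n\|_{J'}\le e^{o(n)}\|q_n\|_J$. Markov's inequality states that $\|q_n'\|_{J'}\le2n^2\|q_n\|_{J'}/|J'|$. Also $\|q_n\|_J\le|J|\,\|g_n'\|_J$, because $q_n$ vanishes at $\min J$. Therefore
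$$
\|g_n'\|_{J'}\le e^{o(n)}\|g_n'\|_J . \tag{14}
$$

Now apply Step 1 to $q_n=g_n'$, and let $\nu$, $v_n$, and $v$ refer to this choice from here on. Rescale $g_n$ so that $u_{g_n'}(i)=0$. This affects neither claim, and it gives $v_n=\frac1n\ln|g_n'|$ on $\mathbb R$.

By (13) and (14), along a further subsequence $\max_Jv_n$ tends to one finite number $\rho_j$ for all $J$ in the interior of $\mathcal X_j$. By (13), $v\le\rho_j$ a.e. on $\mathcal X_j$, while $\max_Jv\ge\rho_j$ for every such $J$. Upper semicontinuity turns the latter into $v\ge\rho_j$ on $\mathcal X_j$. Thus
$$
v=\rho_j\quad\text{a.e. on }\mathcal X_j. \tag{15}
$$

*Step 3: The measure $\mu$.* We use the balayage identity [11, Ch. II]. For real $t\notin\mathcal X$, the harmonic measure $\omega^t$ of $\overline{\mathbb C}\setminus\mathcal X$ at $t$ is a probability measure on $\mathcal X$ with
$$
U_{\omega^t}(x)=\ln|x-t|-G(t),\qquad x\in\mathcal X .
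$$
Here $G$ is the Green function with pole at infinity, and $G(t)-\ln|i-t|$ is bounded for real $t$. Put
$$
\mu=\nu|_{\mathcal X}+\int_{\mathbb R\setminus\mathcal X}\omega^t\,d\nu(t)+(1-\nu(\mathbb R))\,\omega .
$$
This is a probability measure on $\mathcal X$, and $U_\mu$ differs from $v$ by a single constant on $\mathcal X$. By (15), $\mu\in\mathcal M$.

Rolle's theorem gives $N_{g_n}(I)\le1+n\nu_{g_n'}(\bar I)$. Since $\mu$ has no atoms,
$$
\limsup\nu_{g_n'}(\bar I)\le\nu(\bar I)\le\mu(I).
$$
This proves the first claim.

*Step 4: The output discloses the potential.* Let $\rho(X)=\rho_j$ when $X\in\mathcal X_j$. It suffices to show that $H(\rho(X)|g_n(X))\to0$. We may assume that the $\rho_j$ are not all equal. Let $3\zeta$ be their smallest positive difference.

Given $\varepsilon>0$, choose compact intervals $J_j$ in the interiors of the $\mathcal X_j$ with total probability at least $1-\varepsilon$. For large $n$,
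$$
|g_n(J_j)|\le|J_j|e^{n(\rho_j+\zeta)}.
$$
By (15) and the $L^2$ convergence, $|g_n'|\ge e^{n(\rho_k-\zeta)}$ on $J_k$ outside a set of length $o(1)$. Every value has at most $n$ preimages, so for $\rho_j<\rho_k$ a change of variables gives
$$
\big|\{x\in J_k:g_n(x)\in g_n(J_j)\}\big|\le n|J_j|e^{-n\zeta}+o(1)\to0 .
$$
The estimate $\min\{\rho_j:g_n(X)\in g_n(J_j)\}$, defined arbitrarily if the set is empty, thus equals $\rho(X)$ with probability at least $1-\varepsilon-o(1)$. As $\rho(X)$ takes at most $K$ values and $\varepsilon$ is arbitrary, Fano's inequality proves the second claim. ∎

## Appendix C: Achievability in Proposition 3

Fix $\mu\in\mathcal M$ with $D(P_X\|\mu)<\infty$. Replacing $\mu$ by $(1-t)\mu+t\omega$, with $0<t<1$, leaves $H(U_\mu(X))$ unchanged and increases $D(P_X\|\mu)$ by at most $-\ln(1-t)$. The new density is unbounded at every endpoint of $\mathcal X$. We may therefore assume that all $c_j$ in (5) lie in the open gaps.

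Write $\rho_j$ for the value of $U_\mu$ on $\mathcal X_j$ and $\gamma_j=\mu(\mathcal X_j)$. On $\mathcal X_j$ put
$$
\phi_j(x)=\frac\pi{\gamma_j}\,\mu([x,b_j]),\qquad\tau_j=\cos\phi_j .
$$
Near $b_j$, the function $\phi_j$ is $\sqrt{b_j-x}$ times a positive analytic function. The analogous statement holds for $\pi-\phi_j$ near $a_j$. So $\tau_j:\mathcal X_j\to[-1,1]$ is analytic with positive derivative, endpoints included. It maps $\mu|_{\mathcal X_j}/\gamma_j$ to $\omega_{-1,1}$.

*Construction.* For a large integer $M$, let $m_j=\lfloor M\gamma_j\rfloor$. Let $\mathcal Z_j\subset\mathcal X_j$ be the set of the $m_j$ zeros of $\cos m_j\phi_j$. Let $q_M$ be the monic polynomial with zero set $\bigcup_j\mathcal Z_j$, so that $\deg q_M\le M$. Define a smooth kernel on $\mathcal X\times\mathcal X_j$ by
$$
k_j(x,t)=\begin{cases}\ln\dfrac{x-t}{\tau_j(x)-\tau_j(t)},&x\in\mathcal X_j,\\[6pt] \ln|x-t|,&x\notin\mathcal X_j.\end{cases}
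$$
For $x\in\mathcal X_j$,
$$
q_M(x)=\pm2^{1-m_j}\,T_{m_j}(\tau_j(x))\exp\sum_{l=1}^K\sum_{t\in\mathcal Z_l}k_l(x,t).
$$

The counting measure of $\mathcal Z_l$ and the measure $M\mu|_{\mathcal X_l}$ have distribution functions differing by at most $2$. By integration by parts, replacing the inner sums by integrals causes an error that is bounded in $C^2(\mathcal X)$, uniformly in $M$. The potential of $\omega_{-1,1}$ equals $-\ln2$ on $[-1,1]$, so the integrals add up to $M\rho_j+M\gamma_j\ln2$. Hence
$$
q_M=\pm e^{M\rho_j+r_M}\cos m_j\phi_j\quad\text{on }\mathcal X_j,
$$
where the functions $r_M$ are bounded in $C^2(\mathcal X)$.

Fix $\varepsilon>0$. By the theorems of Arzelà–Ascoli and Weierstrass, there is a finite family of polynomials, positive on $\mathcal X$, that contains for every $M$ a member $\chi_M$ with $\|r_M+\ln\chi_M\|_{\mathcal X}\le\varepsilon$. Let $d$ be the largest degree in the family. Put $M=n-d$ and $g_n=\chi_Mq_M$. Then $g_n\in\mathcal G_n$ and
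$$
g_n=\pm e^{M\rho_j+r}\cos m_j\phi_j\quad\text{on }\mathcal X_j, \tag{16}
$$
where $|r|\le\varepsilon$ and $r$ is bounded in $C^2$ uniformly in $n$.

*Evaluation of the loss.* Let $Z=\mu((-\infty,X])$ and $Y=g_n(X)$. The variable $Z\in[0,1]$ determines $X$ a.s., and $h(Z)=-D(P_X\|\mu)$ is finite. The formula for piecewise bijective systems [1, Prop. 7] reads
$$
L(g_n)=h(Z)+\mathrm E\ln|dY/dZ|-h(Y). \tag{17}
$$

On the image of $\mathcal X_j$, the angle $\phi_j$ is an affine function of the real variable $z$, with slope $-\pi/\gamma_j$. Since $x=\tau_j^{-1}(\cos\phi_j)$, the function $r$ is also bounded in $C^2$ as a function of $z$. Differentiating (16) gives
$$
\Big|\frac{dY}{dz}\Big|\ge e^{M\rho_j-\varepsilon}\,\frac{\pi m_j}{\gamma_j}\,|\sin\xi|,\qquad
\xi=m_j\phi_j+\arctan\frac{\gamma_j\,dr/dz}{\pi m_j}.
$$
The arctangent is $O(1/n)$ in $C^1$. By the Riemann–Lebesgue lemma, the random angles $m_j\phi_j$ and $\xi$ therefore converge in distribution, modulo $\pi$, to the uniform law.

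We next check that $\psi=-\ln|\sin\xi|$ is uniformly integrable. The image of Lebesgue measure under $\xi$ modulo $\pi$ has a density bounded uniformly in $n$. Hence $|\{\psi>t\}|=O(e^{-t})$ and $\int_{\{\psi>t\}}e^{\psi/2}dz=O(e^{-t/2})$. Young's inequality gives
$$
f_Z\psi\le2f_Z\ln^+f_Z+2e^{\psi/2},
$$
and $f_Z\ln^+f_Z$ is integrable. So $\mathrm E[\psi\mathbf 1_{\{\psi>t\}}]\to0$ as $t\to\infty$, uniformly in $n$. It follows that $\mathrm E\ln|\sin\xi|\to-\ln2$. Since $m_j/\gamma_j\sim n$,
$$
\mathrm E\ln|dY/dZ|\ge M\,\mathrm EU_\mu(X)+\ln(\pi n/2)-\varepsilon-o(1). \tag{18}
$$

To bound $h(Y)$, put $A_\rho=e^{M\rho+\varepsilon}$. Compare the law of $Y$ with the mixture of the laws $\omega_{-A_\rho,A_\rho}$ with weights $\Pr(U_\mu(X)=\rho)$. Use the nonnegativity of relative entropy, and keep only the component with $\rho=U_\mu(X)$. With (16), this gives
$$
\begin{aligned}
h(Y)&\le H(U_\mu(X))+\mathrm E\ln\Big(\pi\sqrt{A_{U_\mu(X)}^2-Y^2}\Big)\\
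&\le H(U_\mu(X))+M\,\mathrm EU_\mu(X)+\ln\pi+\frac1{2\pi}\int_0^\pi\ln\big(e^{2\varepsilon}-e^{-2\varepsilon}\cos^2\phi\big)\,d\phi+o(1).
\end{aligned} \tag{19}
$$
The integral term tends to $-\ln2$ as $\varepsilon\downarrow0$. Insert (18) and (19) into (17), let $n\to\infty$, and then let $\varepsilon\downarrow0$. The result is
$$
\limsup_{n\to\infty}(\ln n-L_n^*)\le D(P_X\|\mu)+H(U_\mu(X)).
$$
This completes the proof. ∎
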